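# Undecidability of Finite Dimensional Reduction over All Horizons for Stochastic Recursive Control with Time Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the known sufficient conditions for a stochastic recursive control problem with time delay to be finite dimensional can be completed to a test. We study scalar problems with time-independent coefficients, additive noise, and a locally Lipschitz generator that is affine in the delayed state. Each problem in our family has a critical horizon, possibly infinite. Up to it, the value function is affine in the present state and one weighted average of the past, and the optimal control is deterministic. Just beyond it, neither is a continuous function of the present state and finitely many continuous statistics of the past. The critical horizon is determined by a hitting time of the equation $w'(t)=F(w(t-1))$. We prove that this scalar equation, with zero initial history and a rational $C^1$ spline $F$, can simulate any Turing machine. Hence finite dimensionality for all horizons is undecidable, and the finite critical horizons have no computable bound. For time-periodic coefficients, the classical reduction to the present state and an exponential average, over all integer horizons, is also undecidable.

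## 1. Introduction

When a controlled system depends on its history, the value function is defined on a space of paths. Its Hamilton–Jacobi–Bellman (HJB) equation is then infinite dimensional; see Fuhrman et al. [10] and de Feo et al. [5]. Much work has therefore gone into recognizing the problems in which a few numbers summarize the past.

Kolmanovskii and Maizenberg [13] found a linear-quadratic problem whose solution involves only the present state and an exponential moving average. Further examples were given by Elsanosi et al. [8] and Chang et al. [4]. Larssen and Risebro [14] derived first order partial differential equations (PDEs) on the coefficients that ensure such a reduction, and Bauer and Rieder [2] gave related conditions. Federico and Tankov [9] allowed several averages and obtained sufficient conditions in terms of exponential-polynomial kernels.

In a recursive problem, the utility solves a backward stochastic differential equation (BSDE); see [7, 17]. Shi and Zhang [19] extended the approach of [14] to generators of the form $f_1+f_2x_2$. Here $x_2$ is the delayed state, and $f_2$ may depend on the unknowns of the BSDE. Their Theorem 2.7 offers a system of first order PDEs as a sufficient condition for reduction. One would like to weaken such conditions until they are also necessary, while keeping them checkable. We show that this is impossible.

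Let $W$ be a one-dimensional Brownian motion, let the delay be $1$, and let $\mathbb U=[-2,2]$. For $0\le s<T$, a control is a $\mathbb U$-valued process, progressively measurable for the augmented filtration of $W(\cdot)-W(s)$. Given $\varphi\in C([-1,0])$, consider
$$
\begin{cases}
dX(t)=u(t)\,dt+dW(t),\\
-dY(t)=f\big(t,X(t),X_2(t),Y(t),Z(t),u(t)\big)dt-Z(t)\,dW(t),\quad t\in[s,T],\\
X(t)=\varphi(t-s)\ \text{ on }[s-1,s],\qquad Y(T)=0.
\end{cases}\tag{1.1}
$$
We write $X_2(t)=X(t-1)$ and $X_1(t)=\int_{-1}^0e^{\lambda\tau}X(t+\tau)d\tau$, with $\lambda\in\mathbb R$ fixed. The value function is $V(s,\varphi)=\inf_u(-Y(s))$. Except in Section 4, the generator is
$$
f=\big[F(z)+h(z)\psi(x)\big]x_2-\tfrac12u^2,\qquad h(z)=\frac{((z-1)^+)^2}{1+z^2},\qquad \psi(x)=e^{-x^2/2},\tag{1.2}
$$
where $F$ is bounded and Lipschitz. This has the form considered in [19]. Because $f_2$ depends on $(x,z)$, the generator is not globally Lipschitz, so we prove well-posedness below.

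**Definition 1.1.** A *statistic of the past* is a map $S:C([-1,0])\to\mathbb R^d$ such that $S(\varphi_n)\to S(\varphi)$ whenever $(\varphi_n)$ is bounded and converges to $\varphi$ locally uniformly on $[-1,0)$. A function of $\varphi$ is *finite dimensional* if it is a continuous function of $(\varphi(0),S(\varphi))$ for some such $S$. The problem is *reducible on $[0,T]$* if $V(s,\cdot)$ is finite dimensional for every $s\in[0,T)$.

This allows delayed values, averages with arbitrary integrable weights, and nonlinear integral functionals. The statistics may depend on $s$.

By a *spline* we mean a bounded $C^1$ function on $\mathbb R$ made of finitely many polynomial pieces, with rational coefficients and breakpoints.

**Problem (FDR).** Given a spline $F$, decide whether (1.1)–(1.2) is reducible on $[0,T]$ for every $T$.

Our first contribution is an exact criterion. The problem is reducible on $[0,T]$ if and only if the solution of
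$$
w'(t)=F(w(t-1)),\quad t>0,\qquad w=0\ \text{ on }[-1,0],\tag{1.3}
$$
does not exceed $1$ up to time $T-1$. In that case we solve it explicitly. The PDE system of [19] misses all these problems when $F\not\equiv0$, since for unit volatility it forces $f_2\equiv0$.

Our main contribution is that (1.3) can simulate any Turing machine, so that Problem (FDR) is undecidable. Universal computation is known for planar maps (Moore [15]), recurrent networks (Siegelmann and Sontag [20]) and systems of polynomial differential equations (Graça et al. [11]). For scalar equations with one delay, the closest results we know are the constructions of chaos by Walther [21] and by an der Heiden and Walther [1]. We borrow from them the use of smoothed step functions, and from [20] the encoding of the tape. The new ingredient is an exact way to store and process any number of registers as small time shifts of one scalar solution.

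In this time-independent family the weight of the average is not exponential. Our third contribution treats dependence on $(X,X_1)$ alone, which is the notion used in [14, 19]. It too is undecidable when the coefficients may be periodic in time.

Section 2 proves the criterion. Section 3 constructs the simulation and settles Problem (FDR). Section 4 deals with the exponential weight, and Section 5 concludes.

## 2. Preliminaries and the Critical Horizon

Put $M(t)=1+\sup_{s\le r\le t}|W(r)-W(s)|$. The constant $C$ may change from line to line. For every control, $|X(t)|+|X_2(t)|\le CM(t)$, so the next lemma applies to all generators in this paper.

**Lemma 2.1.** *Let $g(t,y,z)$ be progressively measurable, bounded by $CM(t)$, and Lipschitz in $(y,z)$ with constant $CM(t)$. Then the BSDE with generator $g$ and terminal value $0$ has a unique square-integrable solution $(Y,Z)$. If $(\bar Y,\bar Z)$ is the solution with generator $g+\gamma(t)$, where $|\gamma|\le CM$, then*
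$$
\bar Y(s)-Y(s)=\mathbb E\int_s^T\Gamma(t)\gamma(t)\,dt
$$
*for some strictly positive process $\Gamma$.*

*Proof.* Taking conditional expectations shows that any solution satisfies $|Y|\le CM$. Linearize the difference of two solutions as in [7]. The coefficients $\alpha$ of $\bar Y-Y$ and $\beta$ of $\bar Z-Z$ are bounded by $CM$.

By Beneš' linear growth criterion [12, Corollary 3.5.16], the stochastic exponential of $\int\beta\,dW$ defines an equivalent probability $\mathbb Q$, with Brownian motion $W^{\mathbb Q}$. Gronwall's inequality gives
$$
M(T)\le C\Big(M(t)+\sup_{t\le r\le T}|W^{\mathbb Q}(r)-W^{\mathbb Q}(t)|\Big).
$$
Thus $\mathbb E^{\mathbb Q}_te^{cM(T)}\le C_ce^{C_cM(t)}$ for every $c>0$. This justifies the formula
$$
\bar Y(t)-Y(t)=\mathbb E_t^{\mathbb Q}\int_t^Te^{\int_t^r\alpha}\gamma(r)\,dr,\tag{2.1}
$$
which proves uniqueness and the last assertion.

For existence, let $(Y^n,Z^n)$ solve the Lipschitz BSDE with generator $g\mathbf 1_{\{M\le n\}}$; see [17]. For $m>n$ the generators differ by at most $CM^2/n$. Hence (2.1) gives $|Y^m-Y^n|\le Ce^{CM}/n$. Itô's formula for $|Y^m-Y^n|^2$ and the bound $|g|\le CM$ then give $\mathbb E\int_s^T|Z^m-Z^n|^2dt\le C/n$. The limit is a solution by dominated convergence. ∎

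Let $w$ solve (1.3), and define the *critical horizon*
$$
T^*=1+\inf\{t\ge0:w(t)>1\}\in(1,\infty].
$$
Let $H(z)=\max_{u\in\mathbb U}(uz-u^2/2)$. The unique maximizer is $\hat u(z)=H'(z)$, the projection of $z$ onto $\mathbb U$. For $t\le T$ put $p(t)=w(T-1-t)$. Put $k(t)=F(p(t+1))$ for $t\le T-1$, and $k(t)=0$ afterwards. Then $p'=-k$ almost everywhere.

**Theorem 2.2 (Explicit Solution).** *If $T-s\le T^*$, then*
$$
V(s,\varphi)=-p(s)\varphi(0)-\int_{-1}^0k(s+\tau)\varphi(\tau)\,d\tau-\int_s^TH(p(t))\,dt,
$$
*and the unique optimal control is $u^*(t)=\hat u(p(t))$.*

*Proof.* For any control, define
$$
\hat Y(t)=p(t)X(t)+\int_{t-1}^tk(r)X(r)\,dr+\int_t^TH(p(r))\,dr.
$$
Then $\hat Y(T)=0$. Since $p'=-k$ and $k(t-1)=F(p(t))$,
$$
-d\hat Y=\big[F(p)X_2+H(p)-up\big]dt-p\,dW.\tag{2.2}
$$
On $[s,T]$ we have $p\le1$, so $h(p)=0$. Therefore $(\hat Y,p)$ solves the BSDE with generator $f+\gamma$, where $\gamma=H(p)-up+u^2/2\ge0$. By Lemma 2.1, $Y(s)\le\hat Y(s)$, with equality exactly when $u=\hat u(p)$ almost everywhere. ∎

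When the optimal control is unique and has a continuous version, we write $u^*(s,\varphi)$ for its initial value.

**Theorem 2.3 (Loss of Finite Dimensionality).** *Let $T>T^*$ and $s^*=T-T^*$. For every $s<s^*$ sufficiently close to $s^*$, there is a unique optimal control for each $\varphi$, and neither $V(s,\cdot)$ nor $u^*(s,\cdot)$ is finite dimensional. Consequently, the problem is reducible on $[0,T]$ if and only if $T\le T^*$.*

*Proof.* Since $p(s^*)=1$, we may assume that $s\ge0$, $s^*-s<1$ and $|p|<2$ on $[s,s^*]$. On this interval $X_2(t)=\eta(t):=\varphi(t-s-1)$ is deterministic. Consider
$$
\begin{aligned}
v_t+\tfrac12v_{xx}&+H(p+v_x)-H(p)\\
&+\eta\big[F(p+v_x)-F(p)+h(p+v_x)\psi(x)\big]=0,\qquad v(s^*,\cdot)=0.
\end{aligned}\tag{2.3}
$$
The nonlinearity is continuous, and Lipschitz in $(x,v_x)$. Duhamel's formula and the usual heat kernel estimates give a unique classical solution $v^\eta$ with $v^\eta,v^\eta_x,v^\eta_{xx}$ bounded. They also give $\|v_x^\eta\|_\infty\le C\|\eta\|_\infty$ for $\|\eta\|_\infty\le1$.

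Extend $v^\eta$ by zero after $s^*$, and set $\bar Y=\hat Y+v^\eta(t,X)$ and $\bar Z=p+v_x^\eta(t,X)$. By (2.2) and (2.3), this pair solves the BSDE with generator $f+\gamma$, where $\gamma=H(\bar Z)-u\bar Z+u^2/2\ge0$. The feedback $u=\hat u(\bar Z)$ is Lipschitz in $X$, so it defines a control. Lemma 2.1 shows that this is the unique optimal control, and
$$
V(s,\varphi)=-\hat Y(s)-v^\eta(s,\varphi(0)),\qquad u^*(s,\varphi)=\hat u\big(p(s)+v_x^\eta(s,\varphi(0))\big).\tag{2.4}
$$

For small $\eta$, equation (2.3) reads
$$
v_t+\tfrac12v_{xx}+pv_x+\eta\,h(p)\psi=O(\|\eta\|_\infty^2).
$$
Hence, uniformly in $x$,
$$
v_x^\eta(s,x)=\mathcal K\eta(x)+O(\|\eta\|_\infty^2),\qquad \mathcal K\eta=\int_s^{s^*}\eta(t)h(p(t))\Psi_t'\,dt,\tag{2.5}
$$
where
$$
\Psi_t(x)=\frac1{\sqrt{1+t-s}}\exp\Big(-\frac{(x+\int_s^tp)^2}{2(1+t-s)}\Big).
$$
The functions $\Psi_t'$ have distinct Gaussian decay rates, so they are linearly independent. By the definition of $T^*$, the set of $t\in(s,s^*)$ with $h(p(t))>0$ is open and nonempty. Approximating point masses at such times shows that $\mathcal K$ has infinite rank on $C_c((s,s^*))$.

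Let $S$ be a statistic of the past with values in $\mathbb R^d$. Choose a subspace of $C_c((s,s^*))$ of dimension $d+1$ on which $\mathcal K$ is injective. By (2.5), every $\eta$ on a sufficiently small sphere about its origin satisfies
$$
v_x^\eta(s,\cdot)\not\equiv v_x^{-\eta}(s,\cdot),\qquad |p(s)+v_x^{\pm\eta}(s,\cdot)|<2.\tag{2.6}
$$
Extend $\eta$ by zero and put $\varphi_\eta(\tau)=\eta(s+1+\tau)$. As in the theory of nonlinear widths [6], the Borsuk–Ulam theorem gives an $\eta$ on this sphere with $S(\varphi_\eta)=S(\varphi_{-\eta})$.

For $x\in\mathbb R$, the paths $\varphi_{\pm\eta}(\tau)+x(1+n\tau)^+$ both end at $x$, and their statistics have the same limit as $n\to\infty$. If $V(s,\cdot)$ were a continuous function of $(\varphi(0),S(\varphi))$, then (2.4) would make $v^\eta(s,\cdot)-v^{-\eta}(s,\cdot)$ constant. If $u^*(s,\cdot)$ were such a function, (2.4) would give $v_x^\eta(s,\cdot)=v_x^{-\eta}(s,\cdot)$. Both conclusions contradict (2.6). ∎

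## 3. Relationship with Turing Machines

Our machines have one tape and two symbols, and start on the blank tape. Their halting problem is $\Sigma_1^0$-complete.

**Theorem 3.1 (Simulation Theorem).** *From a Turing machine one can compute a piecewise quadratic spline $F$ for which the solution of (1.3) has the following properties.*

1. *If the machine never halts, then $0\le w(t)<1$ for all $t$.*
2. *If it halts after $n$ steps, then $w$ exceeds $1$ at some time, but not before time $n$.*

We first carry out the computation with an increasing solution and a positive step function in place of $F$. We then fold this solution into a bounded interval and smooth the steps. For a step function, (1.3) is understood in integral form, and its solution is determined by successive integrations.

### 3.1. Programs and Phases

A *program* is a sequence of rational triples $(t_k,\rho_k,\beta_k)$, called *instructions*. The times satisfy $1<t_1<t_2<\cdots\to\infty$, the *ratios* $\rho_k$ are positive, and the $\beta_k$ are called *offsets*.

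Put $t_0=0$, $c_0=1$ and $c_k=c_{k-1}/\rho_k$. The *reference path* $\bar w$ is continuous, starts at $\bar w(0)=0$, and has slope $c_k$ on $(t_k,t_{k+1})$. Let $L_k$ be the affine function that agrees with it there.

The *phase* $\theta$ is the step function equal to $\theta_k$ on $(t_k,t_{k+1})$, where $\theta_0=m_0=0$ and
$$
\theta_k-m_k=\rho_k(\theta_{k-1}-m_k).\tag{3.1}
$$
The number $m_k$ is the value *read* by instruction $k$. There are two cases.

- If $t_k-1$ is not an instruction time, then $m_k=\theta(t_k-1)+\beta_k$.
- If $t_k-1=t_l$, we require $\rho_l<1$ and $\beta_k=0$, and set $m_k=\max(\theta_{l-1},\theta_l)$. We call this a *corner read*, with *margin* $|\theta_l-\theta_{l-1}|$.

We use the following assumptions.

**(P1)** After some time, the instructions and slopes repeat with an integer period $K$.

**(P2)** The differences $\theta(t)-\theta(t')$ with $|t-t'|\le2$ are bounded.

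**(P3)** The margins of the corner reads are bounded away from zero.

For a small rational $\varepsilon>0$, define the *thresholds* $\zeta_k=\bar w(t_k-1-\varepsilon\beta_k)$. They increase with $k$. Let $F_0=c_k$ on $[\zeta_k,\zeta_{k+1})$, and $F_0=1$ below $\zeta_1$.

**Lemma 3.2.** *Assume (P1)–(P3), and let $\varepsilon$ be sufficiently small. The solution of (1.3) with $F_0$ is*
$$
w_0(t)=L_k(t+\varepsilon\theta_k),\qquad t_k-\varepsilon m_k\le t\le t_{k+1}-\varepsilon m_{k+1}.\tag{3.2}
$$
*The heights of its corners are bounded away from the set of thresholds.*

*Proof.* By (P1), distinct points of $\{t_k\}\cup\{t_k-1\}$ are uniformly separated. By (P2), the differences among the numbers $m_k,\theta_k$ over any time range of fixed length are uniformly bounded. For small $\varepsilon$, the intervals in (3.2) are therefore correctly ordered and cover $[0,\infty)$.

At $t_k-\varepsilon m_k$, the two adjacent formulas have the values
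$$
\bar w(t_k)+\varepsilon c_{k-1}(\theta_{k-1}-m_k)\quad\text{and}\quad\bar w(t_k)+\varepsilon c_k(\theta_k-m_k).\tag{3.3}
$$
These agree by (3.1). So (3.2) defines a continuous, strictly increasing function.

We claim that it reaches $\zeta_k$ at time $t_k-1-\varepsilon m_k$. Suppose first that $t_l<t_k-1<t_{l+1}$. Then this time belongs to the $l$th interval of (3.2), and the value there is $L_l(t_k-1-\varepsilon\beta_k)=\zeta_k$.

Suppose next that $t_k-1=t_l$. Then $c_l>c_{l-1}$, and on the two adjacent intervals
$$
w_0(t)=\max\{L_{l-1}(t+\varepsilon\theta_{l-1}),\,L_l(t+\varepsilon\theta_l)\}.
$$
This reaches $\zeta_k=\bar w(t_l)$ at time $t_l-\varepsilon\max(\theta_{l-1},\theta_l)$, as claimed. It follows that $F_0(w_0(t-1))=c_k=w_0'(t)$ inside the $k$th interval.

By (3.3), corner $l$ has height $\bar w(t_l)+O(\varepsilon)$. It can be close to $\zeta_k$ only if $t_k-1=t_l$. In that case the distance is $\varepsilon c_{l-1}|\theta_l-\theta_{l-1}|/(1-\rho_l)$, which is bounded below by (P1) and (P3). ∎

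### 3.2. Registers

Fix a number $d$ of registers. Choose closed rational intervals $I_j$ and rational points $e_j$ with
$$
\tfrac12<I_1<e_1<I_2<\dots<I_d<e_d<1.
$$
The interval $[n,n+1]$ is called *round $n$*. It *stores* $r\in\mathbb Q^d$ over the *background* $\pi$ if two conditions hold:

- its instruction times are exactly the endpoints of intervals $\Delta_j\subset n+I_j$, called *windows*;
- the phase is $\pi+r_j$ inside $\Delta_j$, and $\pi$ on the rest of the round.

For $\Delta_j=[a,b]$, write $\Delta_j(\alpha)=1+a+\alpha(b-a)$. This is a time in the next round.

Consider two consecutive instructions with ratios $\rho$ and $1/\rho$ that read the same value $m$. By (3.1), they change the phase from $\pi$ to $\pi+(1-\rho)(m-\pi)$, and then restore both the phase and the slope. This leads to three operations on a round $n$ that stores $r$ over $\pi$. Offsets are zero unless specified.

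**Hold.** Choose rationals $\kappa_j<1$ and $b_j$. For each $j$, place instructions at $\Delta_j(1/4)$ and $\Delta_j(1/2)$, with ratios $1-\kappa_j$ and $(1-\kappa_j)^{-1}$ and common offset $b_j$. Round $n+1$ then stores $(\kappa_j(r_j+b_j))_j$ over $\pi$. The case $\kappa_j=-1$, $b_j=0$ for all $j$ is called a *flip*.

**Erase.** Perform two flips, with one change in the first round. For each register $j$ to be erased, put its two instructions at the endpoints of $n+1+I_j$ and give them ratio $1$. These registers become zero, and the others keep their values. The new windows of the erased registers do not depend on the old ones.

**Pick-up from register $j$.** Perform two flips, with two extra instructions in the first round. The first has ratio $1/2$ and is placed at $\Delta_j(3/4)$. It reads $\pi+g$, where $g=r_j$. The second has ratio $2$, is placed at $n+1+e_j$, and reads $\pi$. The phase becomes $\pi+g/2$ and then $\pi'=\pi+g$, and the slope is restored.

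In this first round, window $i$ has phase $\pi-r_i$ for $i\le j$, and $2\pi'-\pi-r_i$ for $i>j$. The second flip reflects these values about $\pi'$. Thus round $n+2$ stores, over $\pi'$, the vector with entries
$$
r_i+g\quad(i\le j),\qquad r_i-g\quad(i>j).\tag{3.4}
$$

The pick-up has a nonlinear variant. If round $n$ was a flip, the instruction at the right endpoint of $\Delta_j$ has ratio $1/2$. We may then move the first extra instruction to $\Delta_j(1)$. It becomes a corner read with margin $|r_j|$, and (3.4) holds with $g=r_j^+$. No other instruction in these operations is a corner read.

**Lemma 3.3.** *Each of the following can be performed by a finite sequence of operations that does not depend on $r$:*

1. *any rational affine map of $\mathbb Q^d$, without corner reads;*
2. *writing $r_j^+$ into another register known to be zero, with one corner read of margin $|r_j|$.*

*Proof.* Every rational is a product of two rationals smaller than $1$. So holds give all diagonal matrices and all translations.

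Follow a linear pick-up from register $j$ by halving that register, and conjugate by an invertible diagonal matrix. This adds arbitrary nonzero rational multiples of $r_j$ to all the other registers. Composing two such maps gives any elementary row operation $r_i\mapsto r_i+cr_j$. These operations and the diagonal matrices generate all rational matrices, which proves the first assertion.

For the second, perform two flips and then a nonlinear pick-up. By (3.4), the zero register now contains $\pm r_j^+$. A linear map corrects its sign and restores the other registers. ∎

### 3.3. Proof of the Simulation Theorem

*Step 1: one step of the machine.* Use the symbols $1$ and $3$, with $1$ as the blank. Encode a half-tape $\sigma_1\sigma_2\cdots$ by $\sum_i\sigma_i4^{-i}$. This number lies in $[1/3,1/2]$ if $\sigma_1=1$, and in $[5/6,1]$ if $\sigma_1=3$.

A configuration is $\xi=(q,a,b)$. The state $q$ is a positive integer, $a$ encodes the tape from the head rightwards, and $b$ encodes the rest, read leftwards. The initial configuration $\xi_0$ is rational. We make halting configurations fixed points.

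Rewriting a symbol translates $a$. A move to the right is
$$
(a,b)\mapsto\big(4a-\sigma,\ (b+\sigma)/4\big),\tag{3.5}
$$
where $\sigma$ is the first digit of $a$. A move to the left is its inverse. Hence one step is a rational affine map $A_B$ on each box $B$ specified by $q$ and the two first digits.

The indicators of these three conditions are affine combinations of functions
$$
\frac{(x-\alpha)^+-(x-\beta)^+}{\beta-\alpha},
$$
where $x$ is a coordinate and $[\alpha,\beta]$ lies strictly inside a gap of its range. Let $N_B$ be the number of conditions of $B$ that fail. For a large integer $C$, the next configuration is
$$
\sum_B\big(A_B(\xi)-CN_B\big)^+,
$$
taken coordinatewise. The arguments are at least $1/3$ for the correct box and at most $-1$ for the others.

Thus the next configuration and its halting indicator are computed by affine maps and positive parts. All intermediate values are bounded, and all arguments of positive parts are bounded away from zero.

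*Step 2: the program.* Take $d$ large enough. Round $0$ has no instructions, and rounds $1$ and $2$ erase all registers. We then repeat the following cycle, which starts and ends with contents of the form $(\xi-\xi_0,0,\dots,0)$.

- Update $\xi$ by one step, and write its halting indicator $g\in\{0,1\}$ into register $4$.
- Perform a linear pick-up from register $4$. We call this the *test*.
- Undo its effect on the registers by a linear map. Copy the first three registers to spare ones, erase them, and copy back. Then erase all other registers.

Lemma 3.3 realizes this cycle in some number $K\ge3$ of rounds. Every register is erased in each cycle, so the final window positions are the same in all cycles. Every round begins with slope $1$. Hence (P1) holds from the second cycle on. Step 1 gives (P2) and (P3).

Fix $\varepsilon<1/8$ as in Lemma 3.2, and small enough for what follows. The first half of each round contains no instruction. Let $\pi_n$ be the phase on the first half of round $n$. Then
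$$
w_0(n+r-\varepsilon\pi_n)=\bar w(n)+r,\qquad F_0(\bar w(n)+r)=1\qquad(0\le r\le\tfrac12).\tag{3.6}
$$
The level intervals $\bar w(n)+[0,1/2]$ are bounded away from the thresholds and from the corner heights (3.3).

Let $N$ be the first round of the test in the third cycle. Put $\ell_i=\bar w(N+i)$ for $i=0,1,2$, and $P=\bar w(N+K)-\bar w(N)$. Then $F_0$ is $P$-periodic above $\ell_1-P$.

For $m\ge0$, let $g_m$ be the halting indicator after $m+3$ steps, and put $\tau_m=N+mK-\varepsilon\pi_{N+mK}$. The first round of the test raises the background by $g_m$, and the second leaves it unchanged. If $g_m=0$, then (3.6) gives
$$
w_0(\tau_m+i+r)=\ell_i+mP+r\qquad(i=0,1,2,\quad0\le r\le\tfrac12).\tag{3.7}
$$
If $g_m=1$, then (3.7) still holds for $i=0$, while
$$
w_0(\tau_m+\tfrac54)=\ell_1+mP+\tfrac14+\varepsilon.\tag{3.8}
$$

*Step 3: folding.* Let $A$ be the integral of $F_0-1$ over one period. For a small rational $\nu>0$, put $\mu=\nu(P-A)/P$. Define
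$$
F_1=F_0-\frac P\nu\,\mathbf 1_{[\ell_0+\frac14,\ \ell_0+\frac14+\nu)}+8\mu\,\mathbf 1_{[\ell_1,\ \ell_1+\frac18)}
$$
below $\ell_1+1/2$, and $F_1=1$ from that level on. This function has finitely many steps, all of nonzero height. Call its two new parts the *spike* and the *bump*, and let $w_1$ be the corresponding solution. It equals $w_0$ up to time $\tau_0+5/4$.

Suppose inductively that $w_1=w_0-mP$ on $[\tau_m,\tau_m+5/4]$, and that $g_m=0$. By (3.7), the spike is crossed during $\tau_m+[1/4,1/4+\nu]$. One time unit later, $w_1$ falls linearly from $\ell_1+1/4$ to $\ell_1+1/4+\nu-P$. After the fall it equals $w_0-(m+1)P$.

The passage through the bump and the fall itself also affect the derivative one time unit later. Their total effect is
$$
\int_{\tau_m+1}^{\tau_m+5/4+\nu}\big(F_1(w_1)-1\big)\,dt=\mu+\frac{\nu}{P-\nu}\,(A-P+\mu)=0.
$$
The partial integrals are $O(\nu)$. So they cause only an $O(\nu)$ deviation from $w_0-(m+1)P$, confined to $\tau_m+2+[0,1/4+\nu]$. During this deviation $w_1$ stays in $\ell_2-P+[0,1/2]$, where $F_1=1$. The deviation therefore has no later effect.

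At all other times before the next passage through the spike, periodicity gives $F_1(w_1)=F_0(w_0)$. Apart from the deviation just described, $w_1=w_0-(m+1)P$ from the end of the fall until $\tau_{m+1}+5/4$. This closes the induction.

If the machine never halts, we obtain $0\le w_1\le\ell_1+1/4$ for all time. Otherwise, let $m$ be the first index with $g_m=1$. The same bound holds up to $\tau_m$, and (3.8) gives
$$
w_1(\tau_m+\tfrac54)=\ell_1+\tfrac14+\varepsilon.
$$
In that case we follow the solution only up to this time. Each round lasts at least $1/2$ by (3.6), so $\tau_m\ge m+3$. This is at least the running time of the machine.

The heights of all corners of $w_1$ are bounded away from the jumps of $F_1$. For corners inherited from $w_0$, this follows from Lemma 3.2 and Step 2. The new corners have heights $\ell_1+1/4$, $\ell_1+1/4+\varepsilon$ or $\ell_1+1/4+\nu-P$, or lie in $\ell_2-P+[0,1/2]$. No jump is near these levels, or near the initial level $0$.

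*Step 4: smoothing.* For a small rational $\alpha>0$, let $F_2$ be the convolution of $F_1$ with $\alpha^{-2}(\alpha-|\cdot|)^+$. This is a piecewise quadratic spline. The difference $F_2-F_1$ is supported within distance $\alpha$ of the jumps, and is odd about each jump. Define
$$
w_2(t)=\int_0^tF_2(w_1(r-1))\,dr\quad(t\ge0),\qquad w_2=0\ \text{ on }[-1,0].
$$

Whenever $w_1$ enters the $\alpha$-neighborhood of a jump, it crosses that neighborhood linearly, in time $O(\alpha)$. The integral of $(F_2-F_1)(w_1)$ over each crossing is zero. Thus $w_2=w_1$ except on the crossing intervals shifted by $1$, and there $|w_2-w_1|=O(\alpha)$.

Each shifted interval is centered at a corner of $w_1$. On it, both paths stay within $O(\alpha)$ of the height of that corner, where $F_2$ is constant. Hence $F_2(w_2)=F_2(w_1)$ at all times considered, and $w_2$ solves (1.3) with $F_2$.

Choose $\alpha$ so that $|w_2-w_1|<\varepsilon/4$, and put $\Lambda=\ell_1+1/4+\varepsilon/2$. Then $F(z)=F_2(\Lambda z)/\Lambda$ and $w=w_2/\Lambda$ have the required properties. The smallness conditions on $\varepsilon$, $\nu$ and $\alpha$ involve only finitely many rational program data and the explicit bounds of Step 1. So $F$ is computable from the machine. ∎

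### 3.4. The Decision Problem

We can now settle Problem (FDR).

**Theorem 3.4 (Undecidability).** *Consider (1.1)–(1.2), with a spline $F$ as input.*

1. *For a given rational $T$, reducibility on $[0,T]$ is decidable.*
2. *Reducibility for all $T$ is $\Pi_1^0$-complete. In particular, Problem (FDR) is undecidable.*
3. *No computable function of $F$ bounds $T^*$ whenever $T^*$ is finite.*

*Proof.* On each bounded interval, successive integration expresses $w$ by finitely many polynomial pieces with real algebraic coefficients and breakpoints. These can be computed exactly. So one can decide whether $T\le T^*$, and Theorem 2.3 gives the first assertion. It also follows that reducibility for all $T$ is a $\Pi_1^0$ property.

For the spline of Theorem 3.1, $T^*=\infty$ exactly when the machine never halts. Otherwise $T^*$ is at least its running time. This proves the other two assertions. ∎

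**Remark 1.** The splines that give reducibility for all horizons do not form a computably enumerable set. Any effective list of checkable sufficient conditions therefore misses some problem that Theorem 2.2 solves explicitly for every horizon. This applies to PDE systems of any order whose validity can be verified from the coefficients.

**Remark 2.** The result does not depend on the details of Definition 1.1. It holds for every notion of reduction that includes the solutions of Theorem 2.2 and excludes those of Theorem 2.3. For example, it is undecidable whether $u^*(s,\cdot)$ is a continuous function of $(X(s),X_1(s),X_2(s))$ for all $s$ and $T$.

## 4. Application to the Reduction with Exponential Weight

We now ask whether $V$ depends on $\varphi$ only through $x=\varphi(0)$ and $x_1=\int_{-1}^0e^{\lambda\tau}\varphi(\tau)d\tau$. The construction combines Moore's planar simulation [15] with a device of Sandstede and Fiedler [18], who embedded periodic planar flows in scalar parabolic equations. We first give the version of Moore's construction that we need.

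**Lemma 4.1.** *From a Turing machine one can compute a bounded Lipschitz planar vector field $G(\tau,\xi)$, of period $1$ in $\tau$, with the following property. The solution of $\xi'=G(\tau,\xi)$, $\xi(0)=0$, leaves the closed unit disc if and only if the machine halts. On each period, the components of $G$ are finite sums of products of splines.*

*Proof.* By Morita et al. [16], building on Bennett [3], the machine can be effectively replaced by an equivalent reversible one with one tape, two symbols and a finite input. Each of its rules either rewrites the scanned symbol or moves the head. Two distinct rules entering the same state must both rewrite, and must write different symbols. One step is therefore an injective partial map on the pairs (state, scanned symbol), followed by a head move determined by the new state.

With the encoding of Section 3, represent a configuration by $(a+Dq,b+Dq)$, where $D$ is a large integer. The pairs correspond to congruent rectangles with disjoint horizontal projections. Call a *shear* a map that adds to one coordinate a spline of the other.

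Three shears perform the partial map. The first puts each rectangle in its own row, the second moves it to its target column, and the third to its target row. The third is well defined because the map is injective.

The move (3.5) consists of three maps:

- $b\mapsto b+\sigma$, with $\sigma$ read from $a$;
- $a\mapsto a-\sigma/4$, with $\sigma$ read from the new $b$;
- $\operatorname{diag}(4,1/4)$, which is a product of rational linear shears.

The opposite move is the inverse. For large $D$, these shears can be applied to one state at a time.

Each shear is the time-one map of a field $(g(b),0)$ or $(0,g(a))$. Run these fields successively within one period, using spline cutoffs in time with integral $1$. As long as the machine runs, the trajectory stays within a computable distance $R$ of its starting point. Let the first shear send the halting rectangles farther away than $R$. Finally, translate the starting point to $0$ and divide by $R$. ∎

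Put $e(x)=(\cos x,\sin x)$. Fix a bounded Lipschitz function $\chi(y,z)$ equal to $(y-z^2)/2$ on $[-2,2]^2$. Consider the time-periodic generator
$$
f=G\big(-t,\ ye(x)+ze'(x)\big)\cdot e(x)+\chi(y,z)-\tfrac12u^2+h(y^2+z^2)\,x_2.\tag{4.1}
$$
It again has the form $f_1+f_2x_2$, and Lemma 2.1 applies.

**Theorem 4.2 (Exponential Weight).** *For (1.1) with the generators (4.1), it is undecidable whether $V$ is a function of $(s,x,x_1)$ for every integer horizon $T$.*

*Proof.* Let $T$ be an integer, and take $G$ and $\xi$ from Lemma 4.1. Put
$$
\bar Y(t)=\xi(T-t)\cdot e(X(t)),\qquad\bar Z(t)=\xi(T-t)\cdot e'(X(t)).
$$
Then $\bar Y(T)=0$ and $\bar Ye(X)+\bar Ze'(X)=\xi(T-t)$. If $|\xi|\le2$ on $[0,T-s]$, Itô's formula shows that $(\bar Y,\bar Z)$ solves the BSDE with generator $f+\gamma$, where
$$
\gamma=\tfrac12(u-\bar Z)^2-h\big(|\xi(T-t)|^2\big)X_2.\tag{4.2}
$$
The feedback $u=\bar Z$ is Lipschitz and takes values in $\mathbb U$.

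If the machine never halts, the last term of (4.2) vanishes. Lemma 2.1 then gives $V(s,\varphi)=-\xi(T-s)\cdot e(\varphi(0))$ for all $s$ and $\varphi$.

If it halts, let $\tau^*=\inf\{\tau:|\xi(\tau)|>1\}$. Take $T>\tau^*$ and put $s^*=T-\tau^*$. Choose $s\ge0$ in $(s^*-1/2,s^*)$ such that $|\xi|\le2$ on $[0,T-s]$. For the zero initial path, the last term of (4.2) still vanishes. Hence $V(s,0)=-\xi(T-s)\cdot e(0)$.

Now take $\varphi$ positive on $(-1,-1/2)$, with $x=x_1=0$. Under the feedback $u=\bar Z$, we have $\gamma\le0$, with strict inequality on a nonempty open subset of $(s,s^*)$. Lemma 2.1 gives $V(s,\varphi)<V(s,0)$. The two paths have the same $(x,x_1)$, so the reduction fails. ∎

## 5. Conclusion

Letting the coefficient of the delayed state depend on $Z$ produces explicitly solvable problems beyond the PDE conditions of [19]. In them, the marginal value of the state follows an arbitrary scalar delay equation of the form (1.3). That equation can simulate any Turing machine, so no checkable condition characterizes finite dimensionality for all horizons. This holds already with a scalar state, additive noise and time-independent coefficients.

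Our examples use nonanalytic coefficients and generators that are not globally Lipschitz. We do not know whether undecidability persists for scalar problems with polynomial coefficients. We also do not know whether the time dependence in Theorem 4.2 can be removed.
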